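\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Lower Bounds for the Safeguarded Overrelaxed\\ Sinkhorn--Knopp Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The overrelaxed Sinkhorn--Knopp algorithm of Thibault, Chizat, Dossal and Papadakis limits its relaxation parameter so that a Lyapunov function decreases. When optimally tuned, it improves the asymptotic rate from $1-\eta$ to about $1-2\sqrt\eta$. We show that this gain has no global counterpart. For arbitrarily small $\eta$, we build a problem whose dimensions and logarithmic data range are polylogarithmic in $1/\eta$, and on which the algorithm runs at $1+o(1)$ times the speed of plain Sinkhorn--Knopp for $\eta^{-1}\log(1/\eta)$ steps. This holds for every target parameter and every sufficiently small security distance. The cause is a feedback loop between the safeguard and points of negligible mass. Testing the exact Lyapunov decrease is no remedy: on a $3\times3$ problem, greedy monotone rules gain at most a constant factor over the same period. Finally, we prove a global upper bound for the optimally tuned algorithm that matches the lower bound up to polylogarithmic factors on our examples. These examples have very uneven marginals.
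\end{abstract}

\section{Introduction}

Entropic regularization turns discrete optimal transport into a matrix scaling problem \cite{cuturi}, which the Sinkhorn--Knopp (SK) algorithm solves by normalizing rows and columns in turn \cite{sinkhorn}. Its asymptotic rate is $1-\eta$, where $\eta$ is a spectral gap attached to the solution \cite{knight}. This gap is often tiny when the regularization is small.

Thibault, Chizat, Dossal and Papadakis \cite{TCDP} overrelax each normalization by a factor $\omega$. Their safeguard finds the row or column whose sum is furthest below its target, in ratio, and lowers $\omega$ until this line cannot increase a Lyapunov function. They prove global convergence. They also show that the safeguard eventually stops acting, so that the optimal target parameter gives the asymptotic rate $(1-\sqrt\eta)/(1+\sqrt\eta)$. They leave the global speed open. One may hope that about $\eta^{-1/2}$ steps always suffice, up to a polynomial in the size of the data. We show that this is false.

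\subsection{Convergence rates of SK and of its accelerations}

For plain SK, global sublinear bounds are given in \cite{AWR,DGK,wang}, and a nonasymptotic local analysis in \cite{GQYU}. For a fixed $\omega$, Lehmann et al.\ \cite{lehmann} prove global linear convergence in a range determined by the Birkhoff contraction ratio, and \cite{soma} extends this to operator scaling. That range may be exponentially narrow above $1$. Chen and Xu \cite{chenxu} study another safeguarded momentum scheme, whose global $O(1/t^2)$ estimate assumes a bounded number of restarts per stage. We know of no earlier lower bound, and no nonasymptotic global upper bound, for the rule of \cite{TCDP}.

We borrow three ideas. Graded systems can amplify signals exponentially although their spectrum is stable; this is a standard effect of nonnormality \cite{TE}. Methods with momentum can have cycles, as shown in \cite{LRP} for the heavy ball and in \cite{lemley} for a splitting method for matrix scaling. Our upper bound uses the classical device of pairing velocity with position in a damped second order system, as in \cite{alvarez}. The main difficulty here is that the Lyapunov function decreases and the iterates converge, so the obstruction cannot be a cycle of the whole algorithm.

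\subsection{Overview and contributions}

Let $D$ bound both $\|c\|_\infty/\varepsilon$ and the logarithm of the inverse of the smallest mass. Section~2 fixes the notation. We then prove three results.

In Section~3, we construct problems on which the rule of \cite{TCDP}, with a small security distance, keeps $\omega=1+o(1)$ for $\exp(\Omega(D/\log^2D))$ steps. Throughout, the error decays at the speed of SK. The slow progress of the heavy points feeds an oscillation of very light points, and this oscillation keeps the safeguard active.

In Section~4, we consider rules that weight the points by their masses and take nearly the largest parameter allowed by the exact Lyapunov decrease. A $3\times3$ problem limits them to $16$ times the asymptotic speed of SK for $\exp(\Omega(D))$ steps.

In Section~5, we show that the optimally tuned algorithm of \cite{TCDP} always reaches accuracy $\zeta$ in $O(D(D+\log(1/\zeta))/\eta)$ steps, and that it is accelerated from accuracy $e^{-3D}$ on. By Section~3, the power of $\eta$ is optimal, and the threshold is optimal up to a factor $O(\log^2D)$ in the exponent.

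\section{Overrelaxed Sinkhorn--Knopp algorithm}

\subsection{Regularized optimal transport}

A \emph{problem} consists of positive probability vectors $\mu_1,\mu_2$ of lengths $n_1,n_2\ge2$ and a matrix $\gamma_0=e^{-c/\varepsilon}$ with $c\geq0$ finite. Its solution $\gamma^*$ is the unique diagonal scaling of $\gamma_0$ with marginals $\mu_1,\mu_2$ \cite{sinkhorn,cuturi}. We call rows and columns \emph{points}, write $\mu_i$ for the prescribed mass of the point $i$, and set
\[
D=\max\{1,\ \|c\|_\infty/\varepsilon,\ \log(1/\mu_{\min})\}.
\]
The gap $\eta$ is defined by the fact that $\sqrt{1-\eta}$ is the second singular value of $(\gamma^*_{ij}/\sqrt{\mu_i\mu_j})$. The optimal parameter of \cite{TCDP} is $\theta^*=2/(1+\sqrt\eta)$.

A \emph{step} is one projection. Step $t\geq0$ acts on the rows if $t$ is even and on the columns if $t$ is odd; we call these points \emph{active}. The \emph{deficit} $d_i$ of an active point is defined by the fact that its sum in $\gamma_t$ is $\mu_ie^{-d_i}$. The matrix $\gamma_{t+1}$ is obtained by multiplying line $i$ by $e^{\omega_td_i}$, where $\omega_t=1+\tau_t\in[1,2]$. The marginal error is $\err_t=\sum_i\mu_i|e^{-d_i}-1|$.

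\subsection{Lyapunov function and safeguard}

Write $(\gamma_t)_{ij}=\gamma^*_{ij}e^{x_i+x_j}$ and $\psi(s)=e^s-1-s$. The Lyapunov function of \cite{TCDP} is
\[
F(\gamma_t)=\KL(\gamma^*,\gamma_t)=\sum_{i,j}\gamma^*_{ij}\,\psi(x_i+x_j),
\]
and a direct computation \cite[Lemma 1]{TCDP} gives
\begin{equation}\label{eq:dec}
F(\gamma_t)-F(\gamma_{t+1})=\sum_{i\text{ active}}\mu_i\bigl(\psi(-d_i)-\psi(\tau_td_i)\bigr).
\end{equation}
For $d>0$, let $T(d)\in(0,1)$ solve $\psi(T(d)d)=\psi(-d)$, and put $T(d)=1$ for $d\le0$. With target $\theta_0\in[1,2)$ and security distance $\delta$, the rule of \cite[Algorithm 2]{TCDP} reads
\begin{equation}\label{eq:rule}
\tau_t=\min\Bigl\{\theta_0-1,\ \bigl(T(\max_id_i)-\delta\bigr)_+\Bigr\}.
\end{equation}
The choice $\theta_0=1$ is SK. Since $\omega_t\le\max\{1,2-\delta\}$, a value $\theta^*>1$ can only be reached if $\delta\le2-\theta^*\le2\sqrt\eta$. Small security distances are therefore the relevant ones.

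\begin{lemma}\label{lem:T}
The function $T$ is nonincreasing, and $\psi(\tau d)\le\psi(-d)$ for $0\le\tau\le T(d)$. Moreover $T(d)\ge1-d$ for $d\ge0$, and $T(d)=\log d/d+O(\log d/d^2)$ as $d\to\infty$.
\end{lemma}
\begin{proof}
Let $u=dT(d)$. The ratio $s\psi'(s)/\psi(s)$ is below $2$ for $s<0$ and above $2$ for $s>0$. Differentiating $\psi(u)=\psi(-d)$ therefore gives $du'/u<1$, so $T$ decreases. The second claim holds because $\psi(\tau d)$ increases with $\tau\ge0$. The third follows from
\begin{equation}\label{eq:psi}
e^{-|s|}\le2\psi(s)/s^2\le e^{|s|},
\end{equation}
and the last from $e^u=d+u+e^{-d}$.
\end{proof}

\subsection{Relative potentials and slow variable}

Let $P_{ij}$ be the entry of $\gamma^*$ joining the points $i$ and $j$, divided by $\mu_i$. We call it the \emph{transition} from $i$ to $j$. An active point has target $\hat x_i=-\log\sum_jP_{ij}e^{x_j}$, deficit $\hat x_i-x_i$, and new potential $\omega_t\hat x_i-\tau_tx_i$.

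Choose a reference point $\circ$ on each side, and let $y_i=x_i-x_\circ$, with $\circ$ on the side of $i$. Put $H_t=\log\sum_jP_{\circ j}e^{y_j}$ for the active reference point. Then
\begin{equation}\label{eq:frame}
\hat y_i=H_t-\log\sum_jP_{ij}e^{y_j},\qquad y_i\leftarrow\omega_t\hat y_i-\tau_ty_i,\qquad d_i=\hat y_i-y_i+d_\circ^t .
\end{equation}
The two reference potentials sum to $-H_t-d_\circ^t$ before step $t$, and to $-H_t+\tau_td_\circ^t$ after it. In our examples they start at $0$, so
\begin{equation}\label{eq:ref}
d_\circ^0=-H_0,\qquad d_\circ^{t+1}=H_t-H_{t+1}-\tau_td_\circ^t .
\end{equation}
We regard the initial row and column potentials as produced at steps $-2$ and $-1$.

Both examples have a parameter $L\to\infty$ and a parameter $p\in[e^{-L},L^{-100}]$. All $o(1)$ terms are uniform as $L\to\infty$. The constants $c_0>0$ and $C$, and those implied by $O$ and $\asymp$, are absolute. Define
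\[
G(z)=\log\frac{(1-p)e^z+p}{pe^z+1-p}.
\]
This function is odd, and $z-G(z)=2p\sinh z\,(1+O(p))$ on $(0,1]$.

\begin{lemma}\label{lem:slow}
Suppose that $z_t=\omega_t\hat z_t-\tau_tz_{t-2}$, with $0<z_{t-1}\le1$ and $\hat z_t=G(z_{t-1})+O(p^{3/2}z_{t-1})$. Put $f_t=2p\sinh z_{t-1}$ and define $V_t$ by $z_{t-2}-z_{t-1}=(2V_t-1)f_t$. If $|V_t|\le8$, then $z_t=(1+O(p))z_{t-1}$ and
\begin{gather*}
z_{t-2}-\hat z_t=2f_t\bigl(V_t+O(\sqrt p)\bigr),\qquad V_{t+1}=1+\tau_tV_t+O(\sqrt p),\\
\log\tanh(z_{t-1}/2)-\log\tanh(z_t/2)=2p\bigl(2V_{t+1}-1+O(p)\bigr).
\end{gather*}
\end{lemma}
\begin{proof}
We have $z_{t-1}-\hat z_t=f_t(1+O(\sqrt p))$, which gives the first formula. Hence
\[
z_{t-1}-z_t=(z_{t-1}-\hat z_t)+\tau_t(z_{t-2}-\hat z_t)=f_t\bigl(1+2\tau_tV_t+O(\sqrt p)\bigr).
\]
So $z_t/z_{t-1}$ and $f_{t+1}/f_t$ are $1+O(p)$, and the second formula follows. For the third, the derivative of $\log\tanh(z/2)$ is $1/\sinh z$.
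\end{proof}

\section{Lower bound for the safeguarded algorithm}

\begin{theorem}\label{thm:main}
Let $L$ be large and $e^{-L}\le p\le L^{-100}$. There is a problem with
\[
n_1,n_2=O(L\log L),\qquad L\le D=O(L\log^2L),\qquad\eta=(4+o(1))p,
\]
with the following property. For every $\theta_0\in[1,2)$, every $\delta\in[0,(\log L)^{-2}]$ and every $t\le L/\eta$, rule \eqref{eq:rule} gives $\omega_t=1+o(1)$ and
\begin{equation}\label{eq:main}
F(\gamma_t)\asymp\eta\,e^{-(1+o(1))\eta t},\qquad \err_t\asymp\eta\,e^{-(1/2+o(1))\eta t}.
\end{equation}
\end{theorem}

The theorem includes $\theta_0=1$, so SK obeys the same estimates on this problem.

The example has three parts. A heavy \emph{core} converges slowly. Two light \emph{sensors} produce a signal of size about $p^2$ that records the variations of $\tau_t$. A \emph{chain} of ever lighter points amplifies the oscillating part of this signal until its deficits are large. The safeguard then makes $\tau_t$ small, and slightly smaller at one step in four. This variation regenerates the signal.

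\subsection{Construction}

Set
\[
A=10\log L,\quad h=\log(2A),\quad\kappa=\frac h{2A},\quad q=e^{-10A},\quad\xi=e^{-10L},\quad\nu=e^{-ML},
\]
where $M$ is a large absolute constant. Let $N$ be the least integer with $N\equiv2\pmod 4$ and $(1+\kappa/2)^{N-5}\ge3Ae^{5L}$. Then $N=O(L\log L)$, $p\le q$, $\kappa\to0$, $1/A=o(\kappa)$ and $\delta=o(\kappa^2)$.

\medskip\noindent\textbf{Core.} It has three rows and three columns, labelled $+,\circ,-$ and identified with $s=1,0,-1$. Their masses are $\frac14,\frac12,\frac14$. With $\bar p=1-p$, their transitions are
\[
Q=\begin{pmatrix}\bar p^2&2p\bar p&p^2\\ p\bar p&\bar p^2+p^2&p\bar p\\ p^2&2p\bar p&\bar p^2\end{pmatrix}.
\]
This matrix is reversible for these masses and has eigenvalues $1$, $1-2p$ and $(1-2p)^2$. Expanding $(\bar pe^{z/2}+pe^{-z/2})^{1+s}(\bar pe^{-z/2}+pe^{z/2})^{1-s}$ shows that it preserves arithmetic progressions:
\begin{equation}\label{eq:prog}
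\log\sum_{s'}Q_{ss'}e^{s'z}=\log\bigl(1+2p\bar p(\cosh z-1)\bigr)+sG(z).
\end{equation}

\noindent\textbf{Sensors.} These are two rows $\sigma_\pm$ of mass $\nu$, with transitions $\frac12(Q_{\circ\,\cdot}+Q_{\pm\,\cdot})$ to the core columns.

\medskip\noindent\textbf{Chain.} It has points $k=1,\dots,N$, which are columns for odd $k$ and rows for even $k$. Put $(g_k,q_k)=(e^{-A},q)$ for $k<N$, and $(g_N,q_N)=(e^{-2A},0)$. The point $k$ has the transitions of $\circ$, except that the probability $Q_{\circ\circ}$ is split among $k-1$, $k+1$ and $\circ$ in the proportions $1-g_k-q_k$, $q_k$ and $g_k$. Here the point $0$ stands for the two sensors, which receive one half each. The masses are given by $m_1=\nu^2$ and $m_{k+1}(1-g_{k+1}-q_{k+1})=qm_k$.

\medskip
For every listed transition, put mass times transition in the corresponding entry of a matrix. The two possible values agree inside the core and inside the chain. Add $\nu m_N$ to all entries and normalize the total mass to one. This defines $\gamma^*$, and $\mu_1,\mu_2$ are its marginals. The true transitions from each point differ from the listed ones by $O(N\nu)$ in $\ell^1$. We call the sensors and the chain \emph{light}; their total mass is $O(\nu)$.

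The matrix defining $\eta$ has entries $\sqrt{P_{ij}P_{ji}}$. Up to an error of norm $O(N\sqrt\nu)$, it is block diagonal. One block is similar to $Q$ and symmetric, and the other has norm $O(\sqrt q)$. Hence $\eta=(4+o(1))p$.

\medskip\noindent\textbf{Coordinates and initial matrix.} For the values produced at step $t$, define
\[
z_t=(-1)^t\frac{y_+-y_-}2,\qquad w_t=(-1)^t\frac{y_++y_-}2,\qquad y_0=\log\frac{e^{y_{\sigma_+}}+e^{y_{\sigma_-}}}2\quad(t\text{ even}).
\]
Define $\hat z_t$ and $\hat w_t$ in the same way from the targets. Put
\[
E_t=8p^2\sinh^2(z_{t-1}/2),\qquad b_t=(\kappa-\kappa^2)E_t,\qquad\alpha_t=\kappa^2E_t,
\]
with $E_{-2}=E_{-1}=E_0$. For $0\le k\le N$ and $t\equiv k\pmod2$, define the \emph{amplitude} $a_k$ produced at step $t$ by
\begin{equation}\label{eq:amp}
y_k=(-1)^kb_t+(-1)^{(t+k)/2}a_k .
\end{equation}
We say that $k$ \emph{rises} at step $t$ if $t+k\equiv0\pmod4$, and \emph{falls} if $t+k\equiv2\pmod 4$. Thus each point rises and falls in turn, and $k$ rises just after $k-1$ falls.

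Let $\phi(z)=-\log\frac{1+e^{-z}}2$, so that
\begin{equation}\label{eq:phi}
e^{\phi(z)}+e^{\phi(-z)}=2,\qquad\phi(z)-\phi(-z)=z,\qquad\phi''(z)=-\frac1{4\cosh^2(z/2)} .
\end{equation}
Choose the initial potentials as follows. Take $z_{-1}=1$, choose $z_{-2}$ so that $V_0=1+\kappa$, and take $w_{-1}=w_{-2}=0$. Take $a_k=\min\{2^k\alpha_0,A+h\}$ if the last move of $k$ is a rise, and $a_k=\min\{2^k\alpha_0,A+2h\}$ if it is a fall. Take $y_{\sigma_\pm}=\phi(\pm z_{-2})+y_0$, which is consistent by \eqref{eq:phi}.

This defines $\gamma_0$. Its entries are below $1$, so $c=-\varepsilon\log\gamma_0$ is positive, and $\gamma^*$ is the solution. Since $\log(1/m_N)=O(L+NA)$, we have $L\le D=O(L\log^2L)$.

\subsection{Dynamics for small parameters}

\begin{lemma}\label{lem:eq}
Consider any sequence of parameters. The following hold as long as $t\le L/\eta$ and all parameters used so far satisfy $\tau\le\kappa$.
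\begin{enumerate}
\item[(a)] Lemma~\ref{lem:slow} applies to $z_t$, with $1-o(1)\le V_t\le1+2\kappa$. The core deficits are $O(p)$, we have $\alpha_t\ge e^{-5L}$, and \eqref{eq:main} holds.
\item[(b)] At even steps, $\hat y_{\sigma_\pm}=\phi(\pm\hat z_t)+O(\xi)$. The new values satisfy $y_{\sigma_\pm}=\phi(\pm z_t)+y_0+O(\xi)$ and
\[
y_0^{\rm new}=-\tau_ty_0^{\rm old}+(1+O(\sqrt p))\,\omega_t\tau_tV_t^2E_t+O(\xi).
\]
\item[(c)] For an active point $k\geq 1$ of the chain,
\[
e^{-\hat y_k}=1+(1+O(p))\bigl[(1-g_k-q_k)(e^{y_{k-1}}-1)+q_k(e^{y_{k+1}}-1)\bigr]+O(\xi).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We show by induction that the light potentials $y$ lie in $[-4A,3A]$, that $|w_t|\le\xi$, that $e^{-L}\le z_t\le1$ for $t\geq-1$, and that $V_t$ obeys the stated bounds. Under these hypotheses, using the listed transitions in place of the true ones changes each target by $O(\nu e^L)$.

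Every light point has a transition of at least $e^{-2A}/2$ to $\circ$, and $H_t=O(p)$. Its target therefore lies in $[-3A-1,2A+1]$. Since $\kappa\to0$, its new value lies in $[-4A,3A]$.

On bounded sets, the map $(y_+,y_-)\mapsto(\hat y_+,\hat y_-)$ given by $Q$ has derivative $-I+O(p)$. With \eqref{eq:prog}, this gives
\[
\hat w_t=w_{t-1}+e_t,\qquad\hat z_t=G(z_{t-1})+e_t',\qquad|e_t|+|e_t'|\le C(p|w_{t-1}|+\nu e^L).
\]
Then $w_t-w_{t-1}=\tau_t(w_{t-1}-w_{t-2})+\omega_te_t$, so $|w_t|\le3\sum_{s\le t}|e_s|$. As $pt\le L$, Gronwall's lemma gives $|w_t|\le\nu e^{C'L}$, with $C'$ independent of $M$. This is at most $\xi$ for $M$ large.

Lemma~\ref{lem:slow} now applies and propagates the bounds on $V_t$. It also gives $z_t\asymp e^{-(2+o(1))pt}$. Hence $z_t\ge e^{-L}$, which closes the induction, and $\alpha_t\ge e^{-5L}$.

By \eqref{eq:prog}, $H_t=O(pz_{t-1})$, and summing \eqref{eq:ref} gives $d_\circ^t=O(pz_{t-1})$. So all core deficits are $O(pz_{t-1})$, while those of $+$ and $-$ differ by $4f_t(V_t+o(1))$. On the core entry $(s,s')$, we have $x_i+x_j=(s-s')z_{t-1}+O(pz_{t-1})$. The off-diagonal core entries of $\gamma^*$ have total mass $\asymp p$, and the light points contribute $O(\xi)$ to $F$ and to $\err_t$. Thus $F(\gamma_t)\asymp pz_{t-1}^2$ and $\err_t\asymp pz_{t-1}$. This proves (a).

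The listed transitions of the sensors give $e^{-\hat y_{\sigma_\pm}}=\frac12(1+e^{-\hat y_\pm})$, which is the first claim of (b). The differences $u^\pm_t=y_{\sigma_\pm}-\phi(\pm z_t)$ therefore satisfy
\[
u_t^\pm=-\tau_tu_{t-2}^\pm+\bigl[\omega_t\phi(\hat z_t)-\tau_t\phi(z_{t-2})-\phi(z_t)\bigr]+O(\xi).
\]
The bracket is the same for both signs, because $\phi(z)-\phi(-z)$ is linear. As $u^+_{-2}=u^-_{-2}$, we get $u_t^+-u_t^-=O(\xi)$. Then $y_0=u_t^\pm+O(\xi)$ by \eqref{eq:phi}. With $v=z_{t-2}-\hat z_t$ we have $z_t=\hat z_t-\tau_tv$, and Taylor's formula evaluates the bracket as
\[
-\tfrac12\phi''(z_{t-1})\,\omega_t\tau_tv^2(1+O(p))=(1+O(\sqrt p))\,\omega_t\tau_tV_t^2E_t .
\]
This proves (b). Finally, (c) is \eqref{eq:frame} for the listed transitions of $k$.
\end{proof}

\subsection{The feedback loop}

\begin{lemma}\label{lem:loop}
Under rule \eqref{eq:rule} with $\theta_0\ge1+\kappa$ and $\delta\le(\log L)^{-2}$, we have $\tau_t\le\kappa$ for all $t\le L/\eta$.
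\end{lemma}

\begin{proof}
Put $\rho_k=24(1+1/N)^k\le70$. We prove the claim by induction, together with the following properties. In them, $t$ is the step at which the amplitude was produced.
\begin{itemize}
\item[(I1)] $\min\{A,\frac13(1+\kappa/2)^k\alpha_t\}\le a_k\le2^{k+1}\alpha_t$ for $0\le k\le N$.
\item[(I2)] $a_k\le\rho_ka_{k-2}$ for $2\le k\le N$.
\item[(I3)] After a fall, $a_k\le A+2.2h$. After a rise, $a_k\le A+1.1h$ for $k<N$, and $a_N\le A+3.3h$.
\item[(I4)] After a rise, $a_k\ge A+0.9h$ for $k\ge N-4$. After a fall, $a_k\ge A+1.8h$ for $k\ge N-3$.
\item[(I5)] $|V_{t+1}-1-\kappa|\le10\kappa^2$.
\end{itemize}
They hold initially. By the choice of $N$, (I1) implies $a_k\ge A$ for $k\ge N-5$. Assume the properties before step $t$. We use freely that $E_t$, $E_{t-1}$ and $E_{t-2}$ agree up to a factor $1+O(p)$.

\medskip\noindent\emph{1. Recursion for the amplitudes.}
Let $k\ge1$ be active and put $u=a_{k-1}$. Define
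\[
S_k(u)=\begin{cases}-\log\bigl((1-e^{-A})e^{-u}+e^{-A}\bigr)&\text{if $k<N$ and $k$ rises,}\\ u&\text{otherwise.}\end{cases}
\]
The first function is concave, vanishes at $0$, is at most $A$, and is at least $A-1$ at $u=A$. Hence, in both cases,
\begin{equation}\label{eq:S}
(1-1/A)\min\{u,A\}\le S_k(u)\le u,\qquad S_k(u)=(1-O(L^{-5}))u\ \text{ if }u\le A/2 .
\end{equation}
Let $\varsigma=1$ for a rise and $\varsigma=-1$ for a fall. We claim that
\begin{equation}\label{eq:rec}
a_k^{\rm new}=\tau_ta_k^{\rm old}+\omega_t(1+O(L^{-2}))S_k(u),\qquad d_k=\varsigma\bigl(a_k^{\rm old}+S_k(u)\bigr)+o(1).
\end{equation}

Put $b=(-1)^kb_{t-1}$ and $\Psi(y)=\log((1-g_k)e^y+g_k)$, so that $y_{k-1}=-b-\varsigma u$. By (I1), $u\ge\frac13\alpha_{t-1}\geq\frac14e^{-5L}$ and $|b|\le3u/\kappa$. By (I2), $|y_{k\pm1}|=O(u/\kappa)$. By (I3), $|y_{k\pm1}|\le2A$. Since $p,q\le e^{-10A}$ and $e^{\Psi}\ge e^{-2A}$, Lemma~\ref{lem:eq}(c) gives
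\[
\hat y_k=-\Psi(-b-\varsigma u)+O(L^{-2}u).
\]
Next, $\Psi(-b-\varsigma u)=\Psi(-\varsigma u)-b+O(L^{-2}u)$. Indeed, if $u\le A/2$, then $\Psi'=1-O(L^{-5})$ near $-\varsigma u$. If $u>A/2$, then $0\le\Psi'\le1$ and $|b|=O(p^2)$.

For a rise with $k<N$, we have $-\Psi(-u)=S_k(u)$. For a fall, $\Psi(u)=(1+O(g_k))u$. For a rise of $N$, $-\Psi(-u)=(1+O(e^{-A+3h}))u$. In all cases $S_k(u)\ge u/2$, so
\[
\hat y_k=b+\varsigma(1+O(L^{-2}))S_k(u).
\]
The old value of $y_k$ is $(-1)^kb_{t-2}-\varsigma a_k^{\rm old}$, and $b_t$ varies by $O(pu/\kappa)$ per step. Now \eqref{eq:frame} gives \eqref{eq:rec}.

\medskip\noindent\emph{2. The parameter chosen by the safeguard.}
The core, the sensors and the falling points have deficits at most $o(1)$. A rising point $k<N$ has deficit at most $2A+2.2h+o(1)$. Exactly one of $N-3,\dots,N$ rises, and it is $N$ exactly when $t\equiv2\pmod4$. If it is not $N$, its deficit is at least $2A+1.8h-2$. If it is $N$, then both $a_N^{\rm old}$ and $a_{N-1}$ lie in $[A+1.8h,A+2.2h]$. Therefore $\max_id_i=2A+\beta_th$, with
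\[
\beta_t\in[3.5,4.5]\ \text{ if }t\equiv2\!\!\pmod4,\qquad\beta_t\in[1.7,2.3]\ \text{ otherwise.}
\]
Since $h/A^2=o(\kappa^2)$ and $\delta=o(\kappa^2)$, Lemma~\ref{lem:T} gives
\begin{equation}\label{eq:tau}
\tau_t=\kappa-\beta_t\kappa^2+o(\kappa^2)<\kappa .
\end{equation}
In particular the cap $\theta_0$ does not act, and $\tau_tA=(\frac12+o(1))h$. Lemma~\ref{lem:slow} gives $V_{t+1}=1+\kappa+(1-\beta_t)\kappa^2+o(\kappa^2)$, which is (I5).

\medskip\noindent\emph{3. The sensors regenerate the signal.}
Let $t$ be even. By (I1), $y_0^{\rm old}=(\kappa+O(\kappa^2))E_t$. Lemma~\ref{lem:eq}(b), (I5) and \eqref{eq:tau} yield
\[
y_0^{\rm new}/E_t=\tau_t\bigl(\omega_tV_t^2-\kappa+O(\kappa^2)\bigr)+o(\kappa^2)=\kappa+(2-\beta_t)\kappa^2+o(\kappa^2).
\]
Thus $y_0^{\rm new}-b_t=(3-\beta_t+o(1))\alpha_t$. The factor $3-\beta_t$ lies in $[0.7,1.3]$ for $t\equiv0\pmod4$, and in $[-1.5,-0.5]$ for $t\equiv2\pmod4$. These are the signs required by \eqref{eq:amp}, and (I1) holds for $k=0$.

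\medskip\noindent\emph{4. The chain amplifies it.}
For $k\ge1$, relations \eqref{eq:S}, \eqref{eq:rec} and $1/A=o(\kappa)$ give
\[
(1+\tfrac23\kappa)\min\{u,A\}\le a_k^{\rm new}\le\kappa a_k^{\rm old}+(1+2\kappa)u .
\]
This propagates (I1).

If $k<N$ rises, then $S_k(u)\le A$, so $a_k^{\rm new}\le A+(1+o(1))h$. If $k$ falls, then $u\le A+1.1h$, so $a_k^{\rm new}\le A+(2.1+o(1))h$. If $N$ rises, then $u\le A+2.2h$, so $a_N^{\rm new}\le A+(3.2+o(1))h$. This is (I3).

For $k\ge N-4$, both $u$ and $a_k^{\rm old}$ are at least $A$, so a rise gives $a_k^{\rm new}\ge A+(1-o(1))h$. For $k\ge N-3$, a fall has $u\ge A+0.9h$ and gives $a_k^{\rm new}\ge A+(1.9-o(1))h$. This is (I4).

It remains to check (I2). For $k=2$ it follows from (I1). Let $k\ge3$. If $a_{k-3}\ge A/2$, then $a_{k-2}^{\rm new}\ge A/2$ while $a_k^{\rm new}\le2A$, which suffices. Otherwise, \eqref{eq:S} gives
\[
S_k(a_{k-1})\le\rho_{k-1}a_{k-3}\le(1+O(L^{-5}))\rho_{k-1}S_{k-2}(a_{k-3}).
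\]
Since $L^{-2}=o(1/N)$, each of the two terms of $a_k^{\rm new}$ in \eqref{eq:rec} is at most $\rho_k$ times the corresponding term of $a_{k-2}^{\rm new}$. The induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\tau_t\le\kappa$ for all $t\le L/\eta$, trivially if $\theta_0<1+\kappa$ and by Lemma~\ref{lem:loop} otherwise. Lemma~\ref{lem:eq}(a) concludes the proof.
\end{proof}

\section{Lower bound for greedy monotone rules}

Rule \eqref{eq:rule} ignores the masses, and the previous example exploits this. A natural repair is to test the whole sum \eqref{eq:dec}, which is just as cheap. Call a sequence $\omega_t\in[1,2]$ \emph{greedy monotone} if, at every step:
\begin{itemize}
\item $F(\gamma_{t+1})\le F(\gamma_t)$;
\item $\omega_t\ge\omega-0.01$ for every $\omega\in[1,1.9]$ that would achieve at least one tenth of the decrease obtained with $\omega=1$.
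\end{itemize}
For example, take the largest parameter in $[1,2]$ that does not increase $F$, subtract $\delta\le0.01$, and clip the result to $[1,\theta_0]$ with $\theta_0\ge1.9$. One may also require a fixed fraction, at most $1/10$, of the decrease of SK.

\begin{theorem}\label{thm:greedy}
Let $L$ be large and $e^{-L}\le p\le L^{-100}$. There is a $3\times3$ problem with $D\asymp L$, $\eta=(4+o(1))p$ and $F(\gamma_0)\asymp\eta$, on which every greedy monotone sequence satisfies
\[
F(\gamma_t)\ge c_0\eta\,e^{-16\eta t},\qquad\err_t\ge c_0\eta\,e^{-8\eta t}\qquad\text{for all }t\le L/\eta .
\]
\end{theorem}

Here a light row and a light column oscillate with period three. At every third step, a large parameter would make one of them heavy enough to increase $F$. The resulting reduction of $\omega_t$ removes much of the momentum of the core.

\begin{proof}
Put $B=1000L$ and $m=e^{-2B}$. Let $\gamma^*$ be the normalization of
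\[
\begin{pmatrix}(1-p)/2&p/2&m\\ p/2&(1-p)/2&m\\ me^{-B}&me^{-B}&m\end{pmatrix}.
\]
The first two points of each side form the core, and the first is the reference. The matrix defining $\eta$ is block diagonal up to $O(\sqrt m)$. Its singular values are $1$, $1-2p+O(\sqrt m)$ and $3^{-1/2}+o(1)$, so $\eta=(4+o(1))p$.

Let $z_t$ be $(-1)^t$ times the value of $y$ at the second core point after step $t$. Put $s=y-B$ for the light row and $s=y$ for the light column. Let $s_t$ be the value produced at step $t$. Start from $z_{-1}=1$, $V_0=1$, $s_{-2}=-4B$ and $s_{-1}=-2B$. The resulting $\gamma_0$ has entries below $1$, with $D\asymp L$ and $F(\gamma_0)\asymp p$.

We prove by induction that $1-o(1)\le V_t\le8$, that $me^{s_t}\le p^{3/2}z_t$, and that, modulo $3$,
\[
\frac{s_t}B\in\begin{cases}[1.9,\,2]\ \text{ and }\tau_t\le0.6&\text{if }t\equiv0,\\ [-4.5,\,-3.5]&\text{if }t\equiv1,\\ [-2.1,\,-1.6]&\text{if }t\equiv2.\end{cases}
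\]
Assume this before step $t$, and write $z=z_{t-1}$.

The light points perturb the core targets by $O(m+me^{s_{t-1}})$, so Lemma~\ref{lem:slow} applies. It gives $z\ge c_0e^{-31pt}\ge e^{-8L}$. We have $H_t=O(pz)$, and any three consecutive $\tau$'s have product at most $0.6$. So \eqref{eq:ref} gives $d_\circ^t=O(pz)$. The two core deficits are therefore $O(pz)$, and they differ by $2f_t(V_t+o(1))$. Let $U(\tau)$ be the contribution of the core to \eqref{eq:dec} for the parameter $1+\tau$. Then
\[
U(0)\asymp p^2z^2\ge e^{-18L},\qquad U(\tau)=(1-\tau^2+o(1))U(0).
\]
The active light point has mass $\mu\asymp m$. By \eqref{eq:frame}, its target and deficit are
\[
\hat s=-(s_{t-1}+B)_++O(1),\qquad d=\hat s-s_{t-2}+o(1),
\]
and $s_t=\hat s+\tau_td+o(1)$.

\emph{Steps $t\equiv1,2$.} Up to $o(1)$, we have $\hat s/B\in[-3,-2.9]$ and $d/B\in[-1.4,-0.8]$ if $t\equiv1$. If $t\equiv2$, we have $\hat s/B=0$ and $d/B\in[-2,-1.9]$. In both cases the light term of \eqref{eq:dec} is at least half of its value at $\tau=0$, for every $\tau\le1$. Also $U(0.9)\ge0.18\,U(0)$. So $\omega=1.9$ achieves a tenth of the decrease of SK, and $\tau_t\ge0.89$. Up to $o(1)$, it follows that $s_t/B\in[-4.4,-3.6]$ in the first case and $s_t/B\in[-2,-1.69]$ in the second. In both, $me^{s_t}\le m\le p^{3/2}z_t$.

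\emph{Steps $t\equiv0$.} Now $\hat s=O(1)$, and $d/B\in[3.5,4.5]$ up to $o(1)$. Monotonicity gives $\mu\psi(\tau_td)\le U(0)+\mu d=O(p^2z^2)$. Hence $me^{s_t}=O(p^2z^2)\le p^{3/2}z_t$. In particular $s_t\le2B$ and $\tau_t\le0.6$.

On the other hand, consider $\tau=1.97B/d\le0.9$. Its light term is at least $-O(e^{-30L})$, which is negligible compared with $U(0)$, and so is $\mu d$. This value therefore achieves a tenth of the decrease of SK. So $\tau_td\ge1.97B-0.01d$, and $s_t\ge1.9B$.

Finally, if $V_t\le8$ at a step $t\equiv0$, the next three values are at most $5.8$, $6.8$ and $7.8$, up to $o(1)$. This closes the induction. As in Lemma~\ref{lem:eq}, the core alone gives $F(\gamma_t)\ge c_0pz^2$ and $\err_t\ge c_0pz$. The bound $z\ge c_0e^{-31pt}$ concludes the proof.
\end{proof}

\section{Global convergence rate}

We now bound the speed of rule \eqref{eq:rule} on all problems.

\begin{theorem}\label{thm:upper}
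Consider rule \eqref{eq:rule} with $\theta_0\in[1,2)$ and $\delta\in(0,1]$, on any problem.
\begin{enumerate}
\item[(i)] Let $0<\zeta\le1$ and $\Lambda=D+\log(1/\zeta)$. Then $F(\gamma_t)\le\zeta$ as soon as
\[
t\ge CD\Bigl(\frac\Lambda\delta+\min\Bigl\{\frac D\zeta,\frac\Lambda\eta\Bigr\}\Bigr).
\]
\item[(ii)] Let $\theta_0=\theta^*$ and $\delta=\sqrt\eta/2$. If $F(\gamma_{t_0})\le a\,\mu_{\min}\eta$ with $a\ge1$, then from step $t_0$ on, $F$ is at least halved every $CD\sqrt{a/\eta}$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{1. A priori bounds.} Any diagonal scaling $\gamma$ of $\gamma_0$ satisfies $\gamma_{ij}\gamma_{i'j'}\ge e^{-2D}\gamma_{ij'}\gamma_{i'j}$. Summing over $i'$ and $j'$ gives
\begin{equation}\label{eq:cross}
\gamma_{ij}\ge e^{-2D}\,(\text{sum of row }i)(\text{sum of column }j)/(\text{total mass}).
\end{equation}
In particular $\gamma^*_{ij}\ge e^{-4D}$. Since $F(\gamma_t)\le F(\gamma_0)\le D+e^{2D}$, we get $x_i+x_j\le CD$, and so $d_i\ge-CD$. Each step therefore leaves the active lines with sums $\mu_ie^{\tau_td_i}\ge e^{-O(D)}$, and multiplies every entry by at least $e^{-O(D)}$. All line sums thus stay above $e^{-O(D)}$. By \eqref{eq:cross}, $|x_i+x_j|$ and $|d_i|$ are $O(D)$ at all steps. In this range, $s^2=O(D\psi(\pm s))$.

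Fix $t_0$ and put
\[
\Phi=F(\gamma_{t_0})>0,\qquad Y=\min\{D^2/\Phi,\,D/\eta\},\qquad\chi=\sup_{t\ge t_0}(1-\tau_t).
\]
Let $\tilde x$ be $x$ minus its $\mu$-average, on each side separately. Then $|\tilde x_i|=O(D)$. By the definition of $\eta$,
\[
\frac\eta2\sum_i\mu_i\tilde x_i^2\le\sum_{i,j}\gamma^*_{ij}(x_i+x_j)^2=O(DF),
\]
where the left sum runs over both sides. So $\sum_i\mu_i\tilde x_i^2=O(Y\Phi)$ for $t\ge t_0$.

\medskip\noindent\emph{2. Dissipation.} Let $\Delta_t$ be the decrease \eqref{eq:dec}, and let $K_t=\sum_i\mu_i\psi(-d_i)\le F(\gamma_t)$ be the decrease of an SK step. If $\tau_t>0$, then $\tau_t+\delta\le T(d_i)\le1$ for all $i$. By convexity and Lemma~\ref{lem:T}, $\psi(\tau_td_i)\le(1-\delta)\psi(-d_i)$, which also holds if $\tau_t=0$. Hence all terms of \eqref{eq:dec} are nonnegative, and
\[
\sum_{t\ge t_0}K_t\le\Phi/\delta .
\]
If $|d_i|\le(1-\tau_t)/2$, then \eqref{eq:psi} gives $\psi(-d_i)-\psi(\tau_td_i)\ge c_0(1-\tau_t)d_i^2$. Otherwise, $(1-\tau_t)|d_i|\le2\min\{d_i^2,|d_i|\}=O(\psi(-d_i))$. Applying Cauchy--Schwarz to the first group of points, we obtain
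\begin{equation}\label{eq:split}
(1-\tau_t)\sum_i\mu_i|\tilde x_i||d_i|=O\bigl(DK_t+\sqrt{\chi Y\Phi\Delta_t}\bigr).
\end{equation}

\noindent\emph{3. Pairing residuals with positions.} For each side $k=1,2$, put
\[
J_k(\gamma_t)=\sum_{i\text{ on side }k}\tilde x_i\,(\text{sum of line }i-\mu_i).
\]
Let $Z$ be the total mass of $\gamma_t$, and $\bar x=\sum\gamma^*_{ij}(x_i+x_j)=Z-1-F$. Since $\psi(s)\le s(e^s-1)$, we have $F\le J_1+J_2+\bar x(Z-1)$. Jensen's inequality gives $K_t\ge Z-1-\log Z$. If $|Z-1|\le\frac12$, then $\bar x(Z-1)\le(Z-1)^2+F/2$. Otherwise, $\bar x(Z-1)=O(D|Z-1|)$. In both cases,
\begin{equation}\label{eq:FJ}
\tfrac12F(\gamma_t)\le J_1(\gamma_t)+J_2(\gamma_t)+O(DK_t).
\end{equation}
Let $k$ be the active side at step $t$, and let $\tilde d$ be the centered deficit. Then
\begin{align*}
J_k(\gamma_t)+J_k(\gamma_{t+1})={}&\sum_i\mu_i\tilde x_i\bigl[-(1-\tau_t)d_i+\psi(-d_i)+\psi(\tau_td_i)\bigr]\\
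&+\omega_t\sum_i\mu_i\tilde d_i\bigl(\tau_td_i+\psi(\tau_td_i)\bigr).
\end{align*}
The first term in the bracket is bounded by \eqref{eq:split}, and all the others contribute $O(DK_t)$. Taken alone, each of $J_k(\gamma_t)$ and $J_k(\gamma_{t+1})$ is $O(D\Phi+\Phi\sqrt{DY})$, by $|e^s-1|\le|s|+\psi(s)$ and Cauchy--Schwarz.

Sum \eqref{eq:FJ} over $t_0<t\le t_0+n$. All but two of the terms $J_k$ form pairs as above. Since $\sum_t\Delta_t\le\Phi$,
\[
nF(\gamma_{t_0+n})\le C\Phi\bigl(D/\delta+\sqrt{\chi nY}+\sqrt{DY}\bigr).
\]
Hence $F$ is halved within $O(D/\delta+\chi Y+\sqrt{DY})$ steps.

\medskip\noindent\emph{4. Conclusion.} This number is $O(D/\delta+Y)$. Summing it over the $O(\Lambda)$ halvings needed to reach $\zeta$ proves (i).

For (ii), let $d=(\max_id_i)_+$. Then $\frac13\min\{d,1\}^2\le\psi(-d)\le K_t/\mu_{\min}\le a\eta$. By Lemma~\ref{lem:T} and $2-\theta^*\le2\sqrt\eta$, we get $\chi=O(\sqrt{a\eta})$. The halving time is then $O(D\sqrt{a/\eta})$.
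\end{proof}

\begin{corollary}
Consider rule \eqref{eq:rule} with $\theta_0=\theta^*$ and $\delta=\sqrt\eta/2$.
\begin{enumerate}
\item[(a)] It reaches $F\le\zeta\le1$ in $O(D(D+\log(1/\zeta))/\eta)$ steps. No bound of the form $C(n_1n_2D)^{C}(\eta^{-s}+\zeta^{-s})$ with $s<1$ holds for all problems and all $\zeta$.
\item[(b)] Once $F\le e^{-3D}$, it halves $F$ every $O(D/\sqrt\eta)$ steps. There are problems with arbitrarily large $D$ on which $\omega_t=1+o(1)$ for $\exp(c_0D/\log^2D)$ steps, although $\eta\to0$ and $F\le\exp(-c_0D/\log^2D)$ throughout.
\item[(c)] On the $3\times3$ core of the problem of Theorem~\ref{thm:main}, taken alone, it halves $F$ every $O(\eta^{-1/2}\log(1/\eta))$ steps from the start.
\end{enumerate}
\end{corollary}

\begin{proof}
The upper bound in (a) is Theorem~\ref{thm:upper}(i). By \eqref{eq:cross}, $\gamma^*_{ij}\ge e^{-2D}\mu_i\mu_j$, so $\eta\ge e^{-2D}$ and $\mu_{\min}\eta\ge e^{-3D}$. The first claim of (b) thus follows from Theorem~\ref{thm:upper}(ii).

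For the lower bounds, use Theorem~\ref{thm:main} with $p=e^{-L}$. Then $n_1$, $n_2$ and $D$ are polylogarithmic in $1/\eta$, and $F(\gamma_t)\asymp\eta$ for $t\le1/\eta$. Also $L\ge c_0D/\log^2D$.

The core alone has $\mu_{\min}=\frac14$, gap $4p(1-p)$, $D=O(\log(1/\eta))$ and $F(\gamma_0)=O(\eta)$. So Theorem~\ref{thm:upper}(ii) gives (c).
\end{proof}

\section{Conclusion and perspectives}

In the worst case, the acceleration obtained in \cite{TCDP} is only asymptotic. Adding points of exponentially small total mass to a $3\times3$ problem can raise the time needed to reduce the error by a large constant factor from about $\eta^{-1/2}$ to about $\eta^{-1}$. Greedy use of the exact Lyapunov decrease has the same worst-case order.

Our examples are asymptotic, assume exact arithmetic, and use very small masses. They do not contradict the gains observed in the experiments of \cite{TCDP}. Both rely on a single parameter that is shared by all points and pushed close to the limit set by the safeguard. They do not cover a separate parameter for each line, or deliberately cautious schedules. We also do not know whether the factor $\log^2L$ in Theorem~\ref{thm:main} can be removed.

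\end{document}
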